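# Spurious clusters at varying correlation levels

Claude

*Autonomous unpublished manuscript*

Covariates such as stocks or genes are often grouped by requiring all sample correlations within a group to exceed a level $r$. We determine how large such a group can be when the $p$ covariates are in fact independent and the sample has $n$ degrees of freedom. For $\log p=o(n)$, the decisive level is $2\log p/n$, far below the level $2\sqrt{\log p/n}$ of the largest spurious pair. Above it, and throughout the critical window $\log p\asymp\sqrt n$, $r\asymp n^{-1/2}$, we find the size of the largest cluster with its exact constant. For absolute correlations the window contains a phase transition, beyond which the largest clusters carry a spurious common factor. Below the decisive level we find the exact exponent, and show that a supervised greedy search attains it. The results also give the clique number of the high-dimensional random geometric graph, to first order or in the exponent, in the dimensions between $\log p$ and $\log^3p$.

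**Keywords and phrases:** Multi-level correlations, Spurious correlation, Clique number, Random geometric graph, Phase transition.

## 1. INTRODUCTION

Financial and genomic data usually contain many more variables than observations, and the variables come in groups. Stocks in one sector move together, some sectors more tightly than others. When the groups are unknown, they are estimated from sample correlations and passed to a penalized regression [5, 25].

Cao, Wang and Yang [7] take this idea further with multiple penalized regularization (MPR). For each of several thresholds, they grow a cluster from the response. A covariate is admitted when its absolute correlation with every current member exceeds the threshold, and each cluster then receives its own penalty. Their theory allows $p=O(\exp(n^{c_1}))$ for any $c_1<1$, but takes the clusters as given. This leaves a basic question. At a given correlation level, how large a cluster does pure noise produce?

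For two variables the answer is well understood. Cai and Jiang [6] describe the largest sample correlation, which is about $2\sqrt{\log p/n}$ when $\log p=o(n)$. Hero and Rajaratnam [14] count false discoveries in correlation screening. Fan, Shao and Zhou [12] study the largest spurious multiple correlation with a response. These results do not cover a growing set in which every pair must pass the threshold.

With signed correlations, such a set is a clique in a random geometric graph. Devroye, György, Lugosi and Udina [10] studied its clique number for the purpose of testing dependence. At fixed edge density, they showed that it matches the Erdős–Rényi value when $n\gg\log^3p$, and equals $p^{1-o(1)}$ when $n\ll\log p$. They gave bounds in between. For the threshold zero, Arias-Castro, Bubeck and Lugosi [1] proved a lower bound of the form $\exp(c\log^2p/n)$. More recently, Ma, Shen and Xie [18] and Hunter, Milojević and Sudakov [15] improved Ramsey lower bounds by estimating the leading geometric correction to the probability of a clique of size $k$, for small $k/\sqrt n$.

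To our knowledge, neither the constant at $n\asymp\log^2p$ nor the exponent in smaller dimensions has been determined. Absolute correlations bring a further difficulty, because the signs within a cluster are free and the constraint is not convex.

We treat both kinds of correlation. Theorem 1 gives the exact constant for $\log p=O(\sqrt n)$ and $r=O(n^{-1/2})$. Theorems 2 and 3 treat the levels above and below $2\log p/n$. Theorem 4 covers signed correlations when $\log p\asymp n$. The main new tool is a sharp lower bound on the proportion of nearly orthogonal pairs in a small subset of the sphere (Proposition 1).

Section 2 sets out the model and the clustering rule. Section 3 states the results, Section 4 discusses the choice of thresholds, and Section 5 concludes. All proofs are in the Appendix.

## 2. METHOD

Consider a response $y$ and covariates $X_1,\dots,X_p$, each observed $n+1$ times. Centering and normalizing turns them into unit vectors $u_0,u_1,\dots,u_p$ in an $n$-dimensional space. The Pearson correlations are $r_{jj'}=\langle u_j,u_{j'}\rangle$.

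For a level $r$, put
$$t=r\sqrt n,\qquad L=\log p,\qquad a=2L/\sqrt n .$$
We consider two rules:
$$B=\{z:|z|\ge t\}\quad\text{(absolute rule)},\qquad B=[t,\infty)\quad\text{(signed rule)}.$$
The first is the rule of [7] and the second that of [10].

A set $A$ of indices is a *cluster* if $\sqrt n\,r_{jj'}\in B$ for all distinct $j,j'\in A$. Let $\omega$ be the largest size of a cluster $A\subseteq\{1,\dots,p\}$. Let $\omega_y$ be the largest size when $A\cup\{0\}$ must also be a cluster.

The clustering step of [7] does not prescribe the order in which covariates are examined. We use the order of their association with the response.

**Algorithm**

*Step 1.* Sort the covariates by decreasing $|r_{0j}|$ under the absolute rule, or by decreasing $r_{0j}$ under the signed rule. Start from $A=\{0\}$.

*Step 2.* Go through the list, adding $j$ to $A$ whenever $A\cup\{j\}$ is a cluster.

*Step 3.* Return $A\setminus\{0\}$, and call its size $\hat\omega$.

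Clearly $\hat\omega\le\omega_y\le\omega$. We prove upper bounds for $\omega$, and lower bounds for $\omega_y$ or $\hat\omega$.

## 3. THEORETICAL RESULTS

Throughout, $n,p\to\infty$, and limits of random quantities are in probability.

**Condition 1.** *The vectors $u_0,\dots,u_p$ are independent and uniform on the unit sphere $S^{n-1}$.*

This holds for independent Gaussian variables with independent, identically distributed observations.

**Condition 2.** *Under the absolute rule, $t$ is bounded below by a positive constant. Under the signed rule, $t$ is bounded below.*

We begin with thresholds that correspond to a fixed significance level. Let $\xi\sim N(0,1)$. Define
$$Q(s)=P(\xi+s\in B),\qquad \alpha=Q(0),\qquad \psi(x)=x-\log(1+x),$$
$$m_s=s+\frac{Q'(s)}{Q(s)},\qquad J_s=-\log Q(s)-\frac12\Big(\frac{Q'(s)}{Q(s)}\Big)^2 .$$
Let $\pi_s$ be the law $N(s,1)$ conditioned on $B$. Its mean is $m_s$, and its relative entropy with respect to $N(m_s,1)$ is $J_s$. In particular $J_s>0$. Put
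$$H(\kappa)=\min_{s\ge0}\Big\{J_s+\frac{\psi(\kappa m_s)}{\kappa^2}\Big\},\qquad\kappa\ge0,\tag{1}$$
where the last term means $m_s^2/2$ when $\kappa=0$.

**Theorem 1.** *Suppose Conditions 1 and 2 hold, and $t$ and $a$ converge to finite limits, denoted by the same letters. Let $\kappa$ be the unique solution of $\kappa H(\kappa)=a$. Then, under either rule,*
$$\frac{\omega}{\log p}\to\frac2{H(\kappa)}\qquad\text{and}\qquad\frac{\omega_y}{\log p}\to\frac2{H(\kappa)} .$$

If the pairs passed the threshold independently, the limit would be the Erdős–Rényi value $2/\log(1/\alpha)$. The two rules depart from this value in different ways.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) Under the signed rule, the limit equals $2/\log(1/\alpha)$ if $a=0$, and is larger for every $a>0$.*

*(ii) Under the absolute rule, there is $a^*=a^*(t)\in(0,\infty)$ such that the limit equals $2/\log(1/\alpha)$ for $a\le a^*$, and is larger for $a>a^*$.*

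*(iii) Under the absolute rule, let $\sigma_B^2=E(\xi^2\mid\xi\in B)$ and fix $\eta>0$. With probability tending to one, every cluster with at least $(2+\eta)\log p/\log(1/\alpha)$ members has a sample correlation matrix whose largest eigenvalue exceeds $1+3/(2\sigma_B^2)$.*

**Remark 1.** By part (i), the random geometric graph has the Erdős–Rényi clique number precisely when $n\gg\log^2p$. For the signed rule, expanding (1) gives $H(\kappa)=\log(1/\alpha)-\kappa m_0^3/3+O(\kappa^2)$. The linear term is the correction that appears in [15, 18].

**Remark 2.** A prespecified set of $O(\sqrt n)$ independent covariates has largest eigenvalue $1+o(1)$. Thus for $a>a^*$ the largest clusters appear to have a common factor. Its strength does not tend to zero as $a$ decreases to $a^*$.

We next consider levels above $2\log p/n$.

**Theorem 2.** *Suppose Condition 1 holds, $n^{-1/2}\ll r\ll\sqrt{\log p/n}$, and $\limsup 2\log p/(nr)<1$. Let $x>0$ solve*
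$$1-\frac{\log(1+x)}x=\frac{2\log p}{nr}.$$
*Then, under either rule, $\omega$ and $\omega_y$ are both $(1+o_P(1))\,x/r$.*

The solution $x$ diverges as $r$ decreases to $2\log p/n$. Below this level the growth is exponential.

**Theorem 3.** *Suppose Conditions 1 and 2 hold, $\sqrt n\ll\log p\ll n$, and $\limsup nr/(2\log p)<1$. Then, under either rule, each of $\omega$, $\omega_y$ and $\hat\omega$ equals*
$$\sqrt n\,\exp\Big\{(1+o_P(1))\,\frac n2\Big(\frac{2\log p}n-r\Big)^2\Big\}.$$

The upper bound rests on the following inequality. Here $\mu$ is the uniform probability measure on $S^{n-1}$.

**Proposition 1.** *Suppose Condition 2 holds, $\sqrt n\ll h\ll n$, and $t\le2h/\sqrt n$. Let $u,v$ be independent and uniform on sets $E,E'\subseteq S^{n-1}$ with $\mu(E),\mu(E')\ge e^{-h}$. Then, uniformly in $E$ and $E'$,*
$$P\big(\sqrt n\langle u,v\rangle\notin B\big)\ge\exp\Big\{-\frac12\Big(\frac{2h}{\sqrt n}-t\Big)^2-o\Big(\frac{h^2}n\Big)\Big\}.$$

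**Remark 3.** Spherical caps attain this bound. Under the absolute rule the event says that $u$ and $v$ are nearly orthogonal. It is not monotone in the angle, so rearrangement inequalities do not apply. The closest results we know are the forbidden intersection theorem of Frankl and Rödl [13], the equator sampling estimate of Klartag and Regev [16], which covers $h\le c\sqrt n$, and the anti-concentration inequality of Chakrabarti and Regev [8]. Our proof borrows the coordinate-by-coordinate strategy of [13], and the idea of conditioning away directions of large variance, as in Eldan [11].

Finally, we allow $p$ to be exponential in $n$.

**Theorem 4.** *Suppose Condition 1 holds, $\log p/n\to c\in(0,\infty)$, and $r\to r_0\in[0,1-e^{-2c})$. Put $b=1-e^{-2c}/(1-r_0)$. Then, under the signed rule, each of $\omega$, $\omega_y$ and $\hat\omega$ equals*
$$(1-b^2)^{-n/2}e^{o_P(n)}.$$
*For $r_0=0$ this is $p\,(2-p^{-2/n})^{-n/2}e^{o_P(n)}$.*

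**Remark 4.** The proofs use several known techniques. The Wishart density is compared with a Gaussian density, as in Bubeck, Ding, Eldan and Rácz [4]. Large eigenvalues are controlled by nets of low-rank matrices, as in Augeri [2] and Cook and Dembo [9]. The passage from pairs to clusters in Theorems 3 and 4 is the container argument of Kleitman and Winston [17].

## 4. CHOICE OF THRESHOLDS

Take $\log p\sim n^{c_1}$, as allowed in [7], and test each pair at a fixed significance level $\alpha$. Theorems 1 and 3 give the following sizes.

| Dimension | Largest spurious cluster |
|---|---|
| $0<c_1<1/2$ | $(2+o_P(1))\,n^{c_1}/\log(1/\alpha)$ |
| $c_1=1/2$ | $(\kappa+o_P(1))\sqrt n$, where $\kappa H(\kappa)=2$ |
| $1/2<c_1<1$ | $\exp\{(2+o_P(1))\,n^{2c_1-1}\}$ |

In the last case, the algorithm of Section 2 returns more than any power of $n$ noise variables. All of them are significantly correlated with the response and with one another. By Theorem 2, raising the threshold to $(2+\eta)\log p/n$ reduces the largest spurious cluster to $O(n/\log p)$ members.

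A subset of a cluster is again a cluster. The upper bounds therefore remain useful when the data contain real groups: they limit how many members any reported cluster can draw from a given family of independent Gaussian covariates.

The index tracking study in [7] has 500 stocks and 100 training days. This gives $2\log p/n\approx0.13$ and $2\sqrt{\log p/n}\approx0.50$. Its threshold $0.3$ lies between these levels, where spurious clusters exist but stay small, and its threshold $0.6$ lies above both. These figures come from asymptotic formulas and are not finite-sample guarantees.

## 5. CONCLUSION

We have determined the size of the clusters that correlation thresholding finds in independent data. The level $2\log p/n$ separates moderate clusters from exponentially large ones. At a fixed significance level the change occurs at $\log p\asymp\sqrt n$, where formula (1) gives the exact constant.

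Three questions remain. Theorems 3 and 4 give exponents but not leading constants. The boundary case $nr\sim2\log p$ with $t\to\infty$ is not resolved. For the absolute rule with $\log p\asymp n$, Theorem 4 supplies only a lower bound. The matching upper bound is related to Witsenhausen's problem on sets without orthogonal pairs [24].

## APPENDIX

Put $\chi(x)=x^2/2-\psi(x)$. We have
$$\psi(x)=x^2\int_0^1\frac{z\,dz}{1+xz},\qquad \chi'(x)=\frac{x^2}{1+x}.$$
These identities give the following facts, which we use freely.

- On $(-1,\infty)$, $\psi(x)/x^2$ decreases, while $\chi(x)$ and $\chi(x)/x^2$ increase.
- On $[0,\infty)$, $\chi(x)\le x^3/3$.
- On $[0,\infty)$, $\psi(x)/x$ increases from 0 to 1, with a positive continuous derivative.

Define
$$\Lambda(s)=\log E\big[e^{s\xi}1\{\xi\in B\}\big]=\frac{s^2}2+\log Q(s),\qquad I(x)=\sup_{s\ge0}\{sx-\Lambda(s)\}.$$
Then $m_s=\Lambda'(s)$ increases from $m_0\ge0$ to infinity, and $I$ is finite and continuous. Also $I(m_s)=J_s+m_s^2/2$, and $I(x)=\log(1/\alpha)$ for $x\le m_0$. Consequently
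$$H(\kappa)=\inf_{x\ge0}\{I(x)-\chi(\kappa x)/\kappa^2\},\tag{2}$$
where the last term is zero for $\kappa=0$. The quantities $\Lambda(s)$, $m_s$ and $J_s$ are jointly continuous in $(s,t)$, so we do not distinguish a convergent $t$ from its limit.

We also use the standard cap estimate
$$\mu\{u:\langle u,u_0\rangle\ge x\}=(1-x^2)^{n/2}e^{O(\log n)},\tag{3}$$
which is uniform for $x$ in compact subsets of $[0,1)$.

**Lemma 1.** *(i) The function $H$ is nonincreasing, with $H(0)=\log(1/\alpha)$ and limit zero at infinity. The map $\kappa\mapsto\kappa H(\kappa)$ is a continuous increasing bijection of $[0,\infty)$.*

*(ii) We have $\Lambda(s)\le\Lambda(|s|)$, and $x\mapsto\Lambda(\sqrt x)$ is increasing and concave.*

*Proof of Lemma 1.* (i) The minimum in (1) is attained because $m_s\to\infty$. Each expression in braces is nonincreasing in $\kappa$, and becomes strictly increasing when multiplied by $\kappa$. The same is then true of $H$, and these two properties imply continuity on $(0,\infty)$. By (2), $H(0)=\log(1/\alpha)$, so $\kappa H(\kappa)\to0$ as $\kappa\to0$.

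Since $J_s\le-\log Q(s)\to0$ as $s\to\infty$, the function $H$ tends to zero. For any $s_0$,
$$\kappa H(\kappa)\ge\min\Big\{\kappa\min_{s\le s_0}J_s,\ \psi(\kappa m_{s_0})/\kappa\Big\}.$$
The right side tends to $m_{s_0}$ as $\kappa\to\infty$. Hence $\kappa H(\kappa)\to\infty$.

(ii) The inequality and the monotonicity are clear. Under the signed rule, $\log Q$ is concave and increasing, which gives the concavity.

Under the absolute rule, concavity is a known property of the Marcum function [21], and we include a proof. Let $\varphi$ be the standard normal density and $G(x)=Q(\sqrt x)$. Then
$$g(x):=G'(x)=\varphi(t)e^{-x/2}\frac{\sinh(t\sqrt x)}{\sqrt x}.$$
By the product formula for $\sinh$, the ratio $\ell=g'/g$ is decreasing. We must show $\ell G\le g$, and may assume $\ell(x)>0$.

We have $\ell(0)\le t^2/6$ and $\alpha\le2\varphi(t)/t$. Thus $g(0)=t\varphi(t)\ge\ell(0)\alpha\ge\ell(x)\alpha$, and
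$$g(x)=g(0)+\int_0^x\ell g\ge\ell(x)\alpha+\ell(x)(G(x)-\alpha)=\ell(x)G(x).\qquad\square$$

For $k$ of the vectors $u_j$, let $R$ be their correlation matrix and put $Z=\sqrt n(R-I_k)$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $R-I_k$. Write $w_k$ for the joint density of $(Z_{ij})_{i<j}$, and $\varphi_k$ for the standard Gaussian density on the same coordinates.

**Lemma 2.** *Let $k=o(n)$. On the set where $R$ is positive definite,*
$$w_k(Z)=(2\pi)^{-k(k-1)/4}\exp\Big\{-\frac{n-k-1}2\sum_l\psi(\lambda_l)+O(k^3/n)\Big\}.\tag{4}$$
*For each fixed $\theta\in(0,1)$ and all $z\ge0$,*
$$P(\|Z\|_F\ge z)\le\exp\Big\{-\frac{\theta n}2\psi(z/\sqrt n)+O_\theta(k^2)\Big\}.\tag{5}$$

*Proof of Lemma 2.* By [19, Section 5.1], the density of $R$ is
$$c(n,k)(\det R)^{(n-k-1)/2},\qquad c(n,k)=\prod_{i=1}^{k-1}\frac{\Gamma(n/2)}{\pi^{i/2}\Gamma((n-i)/2)}.$$
This normalization is valid for real $n>k-1$. Stirling's formula gives $c(n,k)=(n/2\pi)^{k(k-1)/4}e^{O(k^3/n)}$. Since $\sum_l\lambda_l=0$, we have $-\log\det R=\sum_l\psi(\lambda_l)$. This proves (4).

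Because $\psi(x)/x^2$ decreases, $\sum_l\psi(\lambda_l)\ge\psi(\|Z\|_F/\sqrt n)$. Moreover,
$$E(\det R)^{-\theta n/2}=\frac{c(n,k)}{c((1-\theta)n,k)}=e^{O_\theta(k^2)}.$$
Markov's inequality gives (5). $\square$

**Lemma 3.** *Let $t$ converge, $k\to\infty$ and $k/\sqrt n\to\kappa<\infty$. The probability that $k$ given covariates form a cluster is at most*
$$\exp\{-k^2H(\kappa)/2+o(k^2)\}.$$
*If we also require $\lambda_1\le\theta_0$ for a fixed $\theta_0>0$, the bound holds with $\inf_{x\ge0}\{I(x)-\theta_0x^2/3\}$ in place of $H(\kappa)$.*

*Proof of Lemma 3.* By (5), the event $\|Z\|_F>Mk$ is negligible when the constant $M$ is large enough. We work on its complement.

Fix $\epsilon>0$ and an integer $d$. Define $Y\in[0,M]$ by
$$k^2Y^2=n\sum_{l\le d}(\lambda_l)_+^2 .$$
The function $\chi$ is negative on $(-1,0)$, and $\chi(x)/x^2$ increases. Therefore
$$\sum_{l\le d}\chi(\lambda_l)\le\chi(kY/\sqrt n).\tag{6}$$
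For $l>d$ we have $\lambda_l\le Mk/\sqrt{nd}$. Hence $n\sum_{l>d}\chi(\lambda_l)\le M^3k^3/(3\sqrt{nd})$, which is at most $\epsilon k^2$ for a large constant $d$.

Now use $\frac n2\sum_l\psi(\lambda_l)=\frac14\|Z\|_F^2-\frac n2\sum_l\chi(\lambda_l)$ in (4). For large $n$ this gives
$$w_k(Z)\le\varphi_k(Z)\exp\Big\{\frac n2\chi(kY/\sqrt n)+\epsilon k^2\Big\}.\tag{7}$$

We next bound the tail of $Y$ under $\varphi_k$. Let $\mathcal U$ be the set of positive semidefinite $k\times k$ matrices of rank at most $d$ and Frobenius norm at most one. Some $U\in\mathcal U$ satisfies $\operatorname{tr}(ZU)=kY$. For fixed $\delta>0$, the set $\mathcal U$ has a $\delta$-net of size $e^{O(k)}$ in Frobenius norm. If $Y\ge x$, some $U$ in the net satisfies $\operatorname{tr}(ZU)\ge k(x-M\delta)$.

Fix such a $U$ and $s\ge0$. Independence, Lemma 1(ii) and Jensen's inequality give
$$\log E_{\varphi_k}\Big[e^{sk\operatorname{tr}(ZU)/2}\prod_{i<j}1\{Z_{ij}\in B\}\Big]=\sum_{i<j}\Lambda(skU_{ij})\le\binom k2\Lambda\Big(s\sqrt{\tfrac k{k-1}}\Big).$$
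Apply Markov's inequality with the $s$ that attains $I(x-M\delta)$, sum over the net, and use (7). The probability of a cluster with $\|Z\|_F\le Mk$ and $Y\in[x,x+\delta]$ is then at most
$$\exp\Big\{-\frac{k^2}2\Big[I(x-M\delta)-\frac{\chi(\kappa(x+\delta))}{\kappa^2}\Big]+\epsilon k^2+o(k^2)\Big\}.$$
Sum over finitely many intervals covering $[0,M]$. Letting $\delta\to0$ and $\epsilon\to0$, the first claim follows from (2).

If $\lambda_1\le\theta_0$, the right side of (6) can be replaced by $\theta_0k^2Y^2/(3n)$. The same argument then proves the second claim. $\square$

**Lemma 4.** *Let $s=s_n\ge0$ be such that $Q(s)$ is bounded away from zero, and put $\tau=1+s$. Let $k\to\infty$ with $k\tau=O(\sqrt n)$. Define*
$$F(j)=\frac n2\psi\Big(\frac{jm_s}{\sqrt n}\Big)+\frac{j^2}2J_s .$$
*If $L\ge F(k)/k+\eta k\tau^2$ for a fixed $\eta>0$, then $P(\omega_y\ge k-1)\to1$.*

*Proof of Lemma 4.* Write $m=m_s$. The density of $\pi_s$ is at most a constant times that of $N(s,1)$. Hence $m=s+O(1)$, $J_s=O(1)$, and the centered law is sub-Gaussian with a bounded constant.

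Let $\Pi_j$ be the product density of $\pi_s$ on the entries above the diagonal of a $j\times j$ matrix $Z$. Let $\mathcal E_j$ be the event
$$\|Z-m(\mathbf 1\mathbf 1^{\mathrm T}-I_j)\|_{\rm op}\le C\sqrt k .$$
A symmetric $k\times k$ matrix with independent centered sub-Gaussian entries has norm $O(\sqrt k)$ with probability tending to one [23, Section 4.4]. So $\Pi_k(\mathcal E_k)\to1$ for a suitable constant $C$. The event passes to principal submatrices.

Let $2\le j\le k$ and put $\delta=(C\sqrt k+m)/\sqrt n=o(1)$. On $\mathcal E_j$, Weyl's inequality places $\lambda_1$ within $\delta$ of $jm/\sqrt n$, and all other eigenvalues in $[-\delta,\delta]$. In particular $R$ is positive definite. By (4) and $\psi\ge0$,
$$\log\frac{\varphi_j}{w_j}\le-\frac n2\sum_l\chi(\lambda_l)+O\Big(\frac{j^3}n\Big)\le-\frac n2\chi\Big(\frac{jm}{\sqrt n}\Big)+O\Big(\delta j^2m^2+nj\delta^3+\frac{j^3}n\Big).$$
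On the same event,
$$\log\frac{\Pi_j}{\varphi_j}=s\sum_{i<i'}Z_{ii'}-\binom j2\Lambda(s)\le\frac{j^2}2\Big(J_s+\frac{m^2}2\Big)+O(sj\sqrt k).$$
All error terms are $o(jk\tau^2)$, uniformly in $j$. Adding the two bounds gives $\log(\Pi_j/w_j)\le F(j)+o(jk\tau^2)$.

The ratio $F(j)/j$ is increasing and is $O(j\tau^2)$. Thus $F(j)\le(j-1)F(k)/k+O(j\tau^2)$. By the assumption on $L$, for large $n$,
$$1_{\mathcal E_j}\,\Pi_j/w_j\le(pe^{-\eta k/2})^{j-1},\qquad2\le j\le k.\tag{8}$$

Regard $f=1_{\mathcal E_k}\Pi_k/w_k$ as a symmetric function of $k$ unit vectors. It is positive only on clusters, and $Ef=\Pi_k(\mathcal E_k)\to1$.

Let $f_j$ be the conditional expectation of $f$ given $j$ of the vectors. By rotation invariance, $f_j$ depends only on their correlation matrix. Integrating out the other entries shows that $f_j$ is bounded by the left side of (8) for $j\ge2$. Also $f_1=Ef\le1$.

Put $W=\sum_Af(u_0,(u_j)_{j\in A})$, where $A$ runs over the $(k-1)$-subsets of $\{1,\dots,p\}$. If two subsets share $i$ elements, the expected product of their terms is $Ef_{i+1}^2\le(pe^{-\eta k/2})^i$. Two independent uniform subsets share $i$ elements with probability at most $(k^2/p)^i$. Therefore
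$$\frac{EW^2}{(EW)^2}\le(1+o(1))\sum_{i\ge0}(k^2e^{-\eta k/2})^i\to1,$$
and $P(W>0)\to1$. $\square$

*Proof of Theorem 1.* Fix $\eta\in(0,1)$, and take integers $k_\pm\sim(1\pm\eta)2L/H(\kappa)$. Then $k_\pm/\sqrt n\to\kappa_\pm=(1\pm\eta)\kappa$. By Lemma 1(i), or trivially if $\kappa=0$,
$$(1-\eta)H(\kappa_-)<H(\kappa)<(1+\eta)H(\kappa_+).$$
Lemma 3 and a union bound give
$$P(\omega\ge k_+)\le\exp\{k_+L-k_+^2H(\kappa_+)/2+o(k_+^2)\}\to0.$$
For the lower bound, let $s$ attain $H(\kappa_-)$ in (1). Then $F(k_-)/k_-=k_-(H(\kappa_-)+o(1))/2$, and $L$ exceeds this by a positive multiple of $k_-$. Lemma 4 gives $P(\omega_y\ge k_--1)\to1$. $\square$

*Proof of Corollary 1.* (i) Here $m_0>0$. For $\kappa>0$, taking $x=m_0$ in (2) gives $H(\kappa)<\log(1/\alpha)$.

(ii) By Lemma 1(ii), $\Lambda(s)\le\log\alpha+\sigma_B^2s^2/2$. With $\theta_0=3/(2\sigma_B^2)$, this gives
$$I(x)\ge\log(1/\alpha)+\theta_0x^2/3,\qquad x\ge0.\tag{9}$$
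The expression in (1) equals $I(m_s)-\chi(\kappa m_s)/\kappa^2$. If $\kappa m_s\le\theta_0$, it is at least $\log(1/\alpha)$ by (9). Otherwise it is at least $\psi(\theta_0)/\kappa^2$.

Hence $H(\kappa)=\log(1/\alpha)$ for all small $\kappa$. By Lemma 1(i), this equality holds exactly on an interval $[0,\kappa^*]$ with $0<\kappa^*<\infty$. Take $a^*=\kappa^*\log(1/\alpha)$.

(iii) Let $k=\lceil(2+\eta)L/\log(1/\alpha)\rceil$. By (9) and the second claim of Lemma 3, the expected number of $k$-clusters with $\lambda_1\le\theta_0$ is at most $p^k\alpha^{k^2/2}e^{o(k^2)}\to0$. Eigenvalue interlacing extends the conclusion to larger clusters. $\square$

*Proof of Theorem 2.* Put $k_0=x/r$ and $G(k)=n\psi(kr)/(2k)$. The number $x$ is bounded, so $G(k_0)=L\asymp k_0t^2$. It follows that $k_0\to\infty$ and $k_0t=O(\sqrt n)$.

Fix $\eta\in(0,1)$ and take integers $k_\pm\sim(1\pm\eta)k_0$. There is $c_\eta>0$ such that, for large $n$,
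$$G(k_+)\ge(1+c_\eta)L,\qquad G(k_-)\le(1-c_\eta)L .$$

A cluster of size $k_+$ has $\|Z\|_F\ge t(k_+-1)$. By (5) and $t\to\infty$,
$$P(\omega\ge k_+)\le\exp\{k_+[L-(\theta+o(1))G(k_+)]\}.$$
This tends to zero when $\theta$ is close enough to one.

For the lower bound take $s=t$. Then $Q(s)\ge1/2$, $m_s=t+O(1)$ and $J_s=O(1)$. Thus $F(k_-)/k_-=(1+o(1))G(k_-)$, and Lemma 4 applies. $\square$

*Proof of Proposition 1.* We reveal the two vectors one direction at a time. Directions with a large second moment are paid for by a drop in relative entropy. In the other directions, we slightly correlate the two coordinates so as to push the inner product out of $B$.

We use Talagrand's inequality [22]: if the law of $V$ has relative entropy $D$ with respect to a standard Gaussian vector $G$, then $V$ and $G$ can be coupled so that $E\|V-G\|^2\le2D$. In one dimension, it implies
$$|EV|\le\sqrt{2D},\qquad(EV^2)^{1/2}\le1+\sqrt{2D}.\tag{10}$$

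*Step 1: passing to Gaussian space.* Let $U$ be a standard Gaussian vector in $\mathbb R^n$, conditioned on $U/\|U\|\in E$ and $|\,\|U\|^2/n-1|\le n^{-1/4}$. Define $V$ independently in the same way from $E'$. Their directions are distributed as $u$ and $v$. For large $n$, each has relative entropy at most $h+1$ with respect to the standard Gaussian.

Under the signed rule with $t<1$, set $z=t-2$ and $w=1$. In all other cases, set $z=0$ and $w=(1-n^{-1/4})t$. Then $z=O(1)$, $w=t+o(h/\sqrt n)$, and $w_0\le w\le2h/\sqrt n$ for a constant $w_0>0$. For large $n$, the event
$$\mathcal T=\{|\langle U,V\rangle-z\sqrt n|<w\sqrt n\}$$
implies $\sqrt n\langle u,v\rangle\notin B$. It is enough to bound $P(\mathcal T)$ from below.

Fix $\eta\in(0,1/10)$. We will choose constants $K$ and $M$ large, then $\delta\in(0,\eta/2)$ small, and then let $n\to\infty$. Put $N=\lfloor(1-2\eta)n\rfloor$ and define $\rho$ by
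$$(1-\eta)w\sqrt n+(1-3\eta)\rho N=(1+3\eta)2h.\tag{11}$$
Then $\rho\to0$ and $\rho\sqrt n\to\infty$. For an absolute constant $C$,
$$\rho\sqrt n\le2h/\sqrt n-w+C\eta h/\sqrt n.\tag{12}$$

*Step 2: the procedure.* After $i$ moves, we have chosen $i$ orthonormal directions and revealed the coordinates $\zeta_l,\zeta_l'$ of $U,V$ along them. Each direction is a function of the earlier history.

Given the history, the projections of $U$ and $V$ on the orthogonal complement $F_i$ are independent. Call their laws $\nu_i$ and $\nu_i'$. Let $D_i$ be the sum of their relative entropies with respect to the standard Gaussian on $F_i$. Put
$$\Delta_i=\sum_{l\le i}\zeta_l\zeta_l'-z\sqrt n .$$
At each stage, apply the first of the following rules that fits.

1. If $D_i>\delta n$, or $\lfloor\eta n\rfloor$ cleaning moves have been made, stop with *failure*.
2. If the second-moment matrix of $\nu_i$ has an eigenvalue above $K$, reveal the coordinates along a top eigenvector. This is a *cleaning move*.
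3. If $|\Delta_i|\le(1-\eta)w\sqrt n$, stop with *success*.
4. If $N$ steering moves have been made, stop with *failure*.
5. Otherwise make a *steering move*, described next.

At all times $\dim F_i\ge\eta n$. For a unit vector in $F_i$, let $d$ be the sum of the relative entropies of the two marginals along it, with respect to $N(0,1)$. Over an orthonormal basis of $F_i$, these numbers sum to at most $D_i$. A steering move reveals the coordinates $\zeta,\zeta'$ along the first vector, in a fixed Gram–Schmidt basis of $F_i$, that has $d\le\delta/\eta$.

For a steering move, let $g$ be $\zeta$ truncated to $[-M,M]$ and then centered, given the history. Define $g'$ from $\zeta'$ in the same way. By Talagrand's inequality, for large $M$ and small $\delta$,
$$|g|\le2M,\qquad Eg^2\le1+\eta,\qquad E\zeta g\ge1-\eta,\qquad E\zeta^2\le2 .\tag{13}$$
The same bounds hold for $g'$ and $\zeta'$.

We define a second law $\tilde P$ on histories. In a cleaning move, the two coordinates are independent, as under $P$. In a steering move, their density relative to the product of their marginals is
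$$1-\rho\,\operatorname{sign}(\Delta_i)\,gg'.\tag{14}$$
For large $n$ this lies in $[1/2,2]$. It preserves both marginals, since $g$ and $g'$ are centered.

*Step 3: success under $\tilde P$.* Expectations in this step are conditional on the history. Because both marginals are preserved, the chain rule for relative entropy gives $\tilde ED_{i+1}=D_i-d$ in either kind of move.

In a cleaning move, (10) shows that $d\ge(\sqrt K-1)^2/2$. It also shows that, for large $K$,
$$\tilde E|\Delta_{i+1}|-|\Delta_i|\le E|\zeta\zeta'|\le(1+\sqrt d)^2\le(1+\eta)d-1 .$$

In a steering move, use the inequality
$$|\Delta+x|\le|\Delta|+x\operatorname{sign}(\Delta)+\frac{x^2}{2|\Delta|}.$$
By (10), $|E\zeta\,E\zeta'|\le d$. By (13) and (14), $\tilde E(\zeta\zeta')^2\le8$ and
$$\tilde E|\Delta_{i+1}|-|\Delta_i|\le d-(1-\eta)^2\rho+\frac4{(1-\eta)w_0\sqrt n}\le d-(1-3\eta)\rho .$$
The last inequality uses $\rho\sqrt n\to\infty$.

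Let $C_i$ and $S_i$ count the cleaning and steering moves so far. These estimates show that
$$\Phi_i=|\Delta_i|+(1+\eta)D_i+C_i+(1-3\eta)\rho S_i$$
is a nonnegative supermartingale under $\tilde P$. For large $n$, $\Phi_0\le(1+2\eta)2h$.

At a failure by rule 4, (11) gives $\Phi_i\ge(1+3\eta)2h$. At a failure by rule 1, $\Phi_i\ge\delta n$, which is larger still because $h=o(n)$. Optional stopping and Markov's inequality give
$$\tilde P(\text{success})\ge1-\frac{1+2\eta}{1+3\eta}\ge\frac\eta2 .\tag{15}$$

*Step 4: returning to $P$.* The likelihood ratio $\mathcal L=d\tilde P/dP$ is a product of at most $n$ factors (14). Under $P$, given the past, each factor has mean one and variance at most $(1+\eta)^2\rho^2$. It is also within $4M^2\rho=o(1)$ of one.

Taylor's formula and successive conditioning give
$$E\mathcal L^{1+\eta}\le\exp\{\eta(1+\eta)^4n\rho^2/2\}.$$
By Hölder's inequality and (15),
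$$P(\text{success})\ge(\eta/2)^{(1+\eta)/\eta}\exp\{-(1+\eta)^4n\rho^2/2\}.\tag{16}$$

*Step 5: the unrevealed coordinates.* Condition on a successful history. Let $U'\sim\nu_i$ and $V'\sim\nu_i'$ be the remaining projections. Couple $V'$ with a standard Gaussian $G$ on $F_i$, independently of $U'$, so that $E\|V'-G\|^2\le2\delta n$. Since rule 2 did not apply,
$$E\langle U',V'-G\rangle^2\le2K\delta n .$$

Talagrand's inequality also gives $E\|U'\|^2\le2n$. So $\|U'\|\le2\sqrt n$ with probability at least $1/2$, and
$$P\big(|\langle U',G\rangle|\le\eta w_0\sqrt n/2\big)\ge\tfrac12P(|\xi|\le\eta w_0/4)=:2c_0 .$$
For small $\delta$, Markov's inequality bounds the probability of $|\langle U',V'-G\rangle|\ge\eta w_0\sqrt n/2$ by $c_0$. Hence $|\langle U',V'\rangle|<\eta w\sqrt n$ with probability at least $c_0$. By rule 3, this implies $\mathcal T$.

Thus $P(\mathcal T)\ge c_0P(\text{success})$. Combine this with (12) and (16). Since $h^2/n\to\infty$ and $\eta$ is arbitrary, the proposition follows. $\square$

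Say that $u$ and $v$ *conflict* if $\sqrt n\langle u,v\rangle\notin B$. The *conflict density* of a set is the probability that two independent uniform points of it conflict.

**Lemma 5.** *Let $0<\epsilon\le1/2$ and $0<\mu_0<1$. Suppose every set of measure at least $\mu_0/2$ has conflict density at least $2\epsilon$. Put $q=\lceil\epsilon^{-1}\log(1/\mu_0)\rceil$. Then, for every integer $k\ge1$,*
$$P(\omega\ge q+k)\le(p+1)^q(ep\mu_0/k)^k .$$

*Proof of Lemma 5.* Let $\mathcal N(u)$ be the set of points that conflict with $u$. For a set $E$, put
$$E^\circ=\{u\in E:\mu(E\cap\mathcal N(u))<\epsilon\mu(E)\}.$$
If $\mu(E)>\mu_0$, then $\mu(E^\circ)<\mu(E)/2$. Otherwise $E^\circ$ would have measure at least $\mu_0/2$ and conflict density below $2\epsilon$.

Given a cluster, start from $E=S^{n-1}$ and repeat the following while $\mu(E)>\mu_0$.

- If all unrecorded members of the cluster lie in $E^\circ$, write a blank and replace $E$ by $E^\circ$.
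- Otherwise record a new member $j$ with $u_j\in E\setminus E^\circ$, and replace $E$ by $E\setminus\mathcal N(u_j)$.

The unrecorded members always remain in $E$. Each step multiplies $\mu(E)$ by at most $1-\epsilon$, so there are at most $q$ steps. After padding with blanks, there are at most $(p+1)^q$ possible records.

For a fixed record, the final set depends only on the recorded vectors and has measure at most $\mu_0$. The other vectors are independent of it. The probability that at least $k$ of them lie in it is at most $\binom pk\mu_0^k$. A union bound finishes the proof. $\square$

*Proof of Theorem 3.* We must show that the logarithm of each size, divided by $\sqrt n$ inside the logarithm, is $(1+o_P(1))(a-t)^2/2$. The assumptions give $a\to\infty$ and $a-t\asymp a$. Fix a small $\eta>0$.

*Upper bound.* Take $h=(1+\eta)L$ and $\mu_0=2e^{-h}$. By Proposition 1, Lemma 5 applies with
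$$\log(1/\epsilon)=\tfrac12((1+\eta)a-t)^2+o(a^2).$$
For $k=\lceil3q/\eta\rceil$, its probability bound is at most $p^{2q-\eta k}\to0$. Hence $\omega=O(L/\epsilon)$ with probability tending to one. Since $L=a\sqrt n/2$,
$$\log(\omega/\sqrt n)\le\tfrac12((1+\eta)a-t)^2+o(a^2).$$

*Lower bound.* Under the absolute rule, change signs so that every $r_{0j}\ge0$. This does not affect the algorithm. Put $x^2=2(1-\eta)L/n$. By (3), with probability tending to one, at least $p^{\eta/2}$ covariates have $r_{0j}\ge x$. Call them candidates. The algorithm examines them first. Each passes the threshold with the response, since $x\ge r$ for large $n$.

Write $u_j=r_{0j}u_0+(1-r_{0j}^2)^{1/2}v_j$. Given $u_0$ and all the $r_{0j}$, the vectors $v_j$ are independent and uniform on a copy of $S^{n-2}$. Two candidates satisfy $r_{ij}\ge r$ whenever $|\langle v_i,v_j\rangle|\le x^2-r$. Put
$$s=(1-\eta)\sqrt n(x^2-r)=(1-\eta)((1-\eta)a-t),\qquad k=\lfloor\eta Le^{s^2/2}/8\rfloor .$$

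Represent the next $v_j$ as $G/\|G\|$ with $G$ standard Gaussian. Then $P(\|G\|<(1-\eta)\sqrt n)\le e^{-c_\eta n}$ for some $c_\eta>0$. Šidák's inequality [20] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Suppose at most $k$ candidates have been accepted so far. The next one is then accepted with conditional probability at least
$$(1-e^{-s^2/2})^k-e^{-c_\eta n}\ge p^{-\eta/4}/2 .$$
Also $\log k=O(\log L+L^2/n)=o(L)$. Comparison with a binomial variable on $\lceil p^{\eta/2}\rceil$ trials gives $P(\hat\omega\ge k)\to1$. For large $n$ we have $\log(k/\sqrt n)\ge s^2/2$. Letting $\eta\to0$ completes the proof. $\square$

*Proof of Theorem 4.* Define $\rho\in(r_0,1)$ by $1-\rho=(1-r_0)/(1+b)$, so that $\rho-r_0=b(1-\rho)$. Let $\mathcal C$ be the cap $\{u:\langle u,u_0\rangle\ge\sqrt\rho\}$, and put $T=(1-b^2)^{-n/2}$. By (3) and the definition of $b$,
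$$p\,\mu(\mathcal C)=Te^{o(n)}.$$
Two points with heights $x,x'$ along $u_0$ and orthogonal directions $v,v'$ have inner product
$$xx'+\sqrt{(1-x^2)(1-x'^2)}\,\langle v,v'\rangle.\tag{17}$$

*Lower bound.* If $x,x'\ge\sqrt\rho$, a conflict requires $\langle v,v'\rangle\le-b+o(1)$. By (3), this has probability at most $T^{-1}e^{o(n)}$.

With probability tending to one, $\mathcal C$ contains $Te^{o(n)}$ covariates. The algorithm examines them first, and each passes the threshold with the response. Fix a small $\eta>0$. While fewer than $Te^{-\eta n}$ have been accepted, a union bound shows that the next is accepted with conditional probability at least $1/2$. Hence $P(\hat\omega\ge Te^{-\eta n})\to1$.

*Upper bound.* Consider any cap centered at $u_0$ whose measure is at least $\mu(\mathcal C)$. By (3), a uniform point of it has height $|x|\le\sqrt\rho+o(1)$ with probability tending to one, uniformly in the cap. By (17) and (3), its conflict density is at least $T^{-1}e^{-o(n)}$.

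The rearrangement inequality of Baernstein and Taylor [3] states that, among sets $E$ of given measure, a cap maximizes $\iint_{E\times E}f(\langle u,v\rangle)\,d\mu\,d\mu$ for every bounded nondecreasing $f$. Apply it with $f=1_{[r,\infty)}$. Every set of measure at least $\mu(\mathcal C)$ then has conflict density at least $T^{-1}e^{-o(n)}$.

Use Lemma 5 with $\mu_0=2\mu(\mathcal C)$ and $k=\lceil e^2p\mu_0+2q\log(p+1)\rceil$. Its probability bound is at most $(p+1)^qe^{-k}\to0$, and $q+k\le Te^{o(n)}$. $\square$

## REFERENCES

[1] Arias-Castro, E., Bubeck, S. and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. *Bernoulli* **21** 209–241.

[2] Augeri, F. (2020). Nonlinear large deviation bounds with applications to Wigner matrices and sparse Erdős–Rényi graphs. *Annals of Probability* **48** 2404–2448.

[3] Baernstein, A. and Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. *Duke Mathematical Journal* **43** 245–268.

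[4] Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* **49** 503–532.

[5] Bühlmann, P., Rütimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. *Journal of Statistical Planning and Inference* **143** 1835–1858.

[6] Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *Journal of Multivariate Analysis* **107** 24–39.

[7] Cao, W., Wang, L. and Yang, Y. (2022). Multiple penalized regularization for clusters with varying correlation levels. *Statistics and Its Interface* **15** 373–382.

[8] Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* **41** 1299–1317.

[9] Cook, N. and Dembo, A. (2020). Large deviations of subgraph counts for sparse Erdős–Rényi graphs. *Advances in Mathematics* **373** 107289.

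[10] Devroye, L., György, A., Lugosi, G. and Udina, F. (2011). High-dimensional random geometric graphs and their clique number. *Electronic Journal of Probability* **16** 2481–2508.

[11] Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* **176** 737–755.

[12] Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics* **46** 989–1017.

[13] Frankl, P. and Rödl, V. (1987). Forbidden intersections. *Transactions of the American Mathematical Society* **300** 259–286.

[14] Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *Journal of the American Statistical Association* **106** 1540–1552.

[15] Hunter, Z., Milojević, A. and Sudakov, B. (2025). Gaussian random graphs and Ramsey numbers. Preprint.

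[16] Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proceedings of the 43rd ACM Symposium on Theory of Computing* 31–40.

[17] Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* **41** 167–172.

[18] Ma, J., Shen, W. and Xie, S. (2025). An exponential improvement for Ramsey lower bounds. arXiv:2507.12926.

[19] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

[20] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* **62** 626–633.

[21] Sun, Y., Baricz, Á. and Zhou, S. (2010). On the monotonicity, log-concavity, and tight bounds of the generalized Marcum and Nuttall $Q$-functions. *IEEE Transactions on Information Theory* **56** 1166–1186.

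[22] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6** 587–600.

[23] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[24] Witsenhausen, H. S. (1974). Spherical sets without orthogonal point pairs. *American Mathematical Monthly* **81** 1101–1102.

[25] Witten, D. M., Shojaie, A. and Zhang, F. (2014). The cluster elastic net for high-dimensional regression with unknown variable grouping. *Technometrics* **56** 112–122.
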